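# From Predicate Logic to Plausible Reasoning: Uniqueness and the Axiom of Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Horn showed that four requirements, each preserving a property of logical consequence, force plausibilities of propositional formulas to be classical probabilities. We study these requirements in predicate logic over an infinite domain. For second-order logic over any Henkin frame with a well-ordering, we prove a dichotomy. If the frame satisfies Dedekind's axiom of infinity, the three invariance requirements leave at most three plausibility values; this happens already in first-order logic. If it does not, the requirements, with strict monotonicity demanded only of propositional sentences, are consistent and determine a unique real conditional probability for every query and every satisfiable premise. Every solution agrees with this probability up to infinitesimals. Neither additivity nor a limiting process is assumed. In ultraproducts of finite domains the result characterizes the random-worlds method. For monadic logic without identity, over any infinite domain and with strict monotonicity throughout, there is exactly one solution up to isomorphism.

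## 1. Introduction

Jaynes [8] held that probability theory is the only consistent extension of logic to uncertain conclusions. He also held that its rules had been justified for finite sets alone, so that infinite sets must be approached through limits. Van Horn [20] proved a precise form of the first claim. Under four requirements, the plausibility $A\mid X$ of a propositional query $A$ given a premise $X$ is, up to a change of scale, the proportion of cases satisfying $X$ that satisfy $A$. For infinite domains he chose a measure and a limiting process. He noted that this choice fails for a simple premise about infinitely many individuals, whose measure is zero.

Our goal is to learn what the requirements themselves say once the language has quantifiers. This is the setting in which Carnap [3] sought a uniquely determined logical probability.

Fix a language and a consequence relation $\models$, as described in Section 3. A *plausibility function* assigns a value $A\mid X$ to each sentence $A$ and satisfiable sentence $X$. Its range $\mathbb P$ need not consist of numbers. The Requirements are:

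- **R1.** If $X$ and $Y$ are equivalent and $X\models A\leftrightarrow B$, then $A\mid X=B\mid Y$.
- **R2.** If the predicate symbol $s$ does not occur in $A$, $X$, or the formula $E(\bar u)$, then $A\mid X=A\mid \forall\bar u\,(s(\bar u)\leftrightarrow E(\bar u))\wedge X$.
- **R3.** If $Y$ is satisfiable and shares no predicate symbol with $A$ or $X$, then $A\mid X=A\mid Y\wedge X$.
- **R4.** There is a partial order on $\mathbb P$ such that $X\models A\to B$ implies $A\mid X\le B\mid X$. The inequality is strict if $X\not\models B\to A$ and $A,B,X$ are propositional.

We write **R4⁺** for R4 without the restriction to propositional sentences. On propositional sentences both lists are equivalent to Van Horn's.

The outcome depends on Dedekind's axiom of infinity, which says that some injection of the domain into itself is not onto. In Henkin semantics this axiom can fail on an infinite domain. We prove the following.

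1. If the axiom holds, then in first-order and second-order logic R1–R3 give one and the same plausibility to every query that its premise leaves undecided (Theorem 6).
2. If the axiom fails and the frame is well-ordered, then in second-order logic R1–R4 are consistent. They determine a real conditional probability $P$, with which every solution agrees up to infinitesimals (Theorems 17 and 19). This is the main result. It covers all satisfiable premises, including those of probability zero.
3. If the frame is an ultraproduct of finite domains, $P$ is the limit of the classical probabilities along the ultrafilter (Corollary 21).
4. In monadic logic without identity, over any infinite domain, R1–R3 and R4⁺ have exactly one solution up to isomorphism. Its values fill the unit interval of an explicit non-Archimedean field (Theorems 9 and 19).

For well-ordered second-order frames, then, Jaynes's caution about infinity has an exact form. The Requirements can be met precisely when the logic refutes the axiom of infinity, and in that case they fix the probabilities.

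The paper proceeds as follows.

- Section 2 reviews earlier work, and Section 3 fixes the logical setting.
- Section 4 derives the consequences of R1–R3, including the collapse.
- Section 5 adds the ordering requirement and treats monadic logic.
- Section 6 proves the main uniqueness theorem, and Section 7 proves consistency.
- Section 8 discusses limits, induction, and the scope of the results.

## 2. Relation to Prior Work

### 2.1 Cox and Van Horn: deriving the laws

Cox [5] assumes real values and functional rules for negation and conjunction. Van Horn [20] removes these assumptions by reducing every propositional premise to a finite lottery. Our Lemmas 3 and 4 adapt his arguments. The reduction itself is unavailable here, since a premise usually has infinitely many cases.

Among recent derivations, Surace [17] works with finite Boolean algebras. Trésor, van de Laar and de Vries [19] apply invariance on general spaces, but start from measures.

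### 2.2 Carnap and his successors: probability on predicate languages

Carnap [3], Paris and Vencovská [13], and Swanson [18] adopt the laws of probability and then study symmetry principles. The random-worlds method [1] defines degrees of belief as limits of proportions of finite models. Such limits are well behaved for monadic premises and may fail to exist otherwise [7]. Benci, Horsten and Wenmackers [2] axiomatize non-Archimedean probability with a generalized limit principle. In our theorems the laws and the limit are both conclusions.

Conflicts between symmetry and regularity on infinite spaces are well known; see Pruss [15]. Norton [12] obtains a single value for all contingent propositions from invariances stronger than those that finite probability satisfies. Theorem 6 reaches that conclusion from invariances that, in propositional logic, lead to probability.

### 2.3 Counting in weak arithmetic

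Sums and products of definable sets are studied by Krajíček and Scanlon [11], and approximate sizes by Krajíček [10]. The closest technical work is Jeřábek's theory of approximate counting in bounded arithmetic [9]. Our Dedekind-finite frames are closely related to its models, and the possibility of approximate counting in such models is due to him. What we add is that R1–R4 force every plausibility function to follow the approximate counts.

Four proof ideas are borrowed. Lemma 5 is an Eilenberg swindle. Lemma 12 adapts the catalyst construction of Duan, Feng, Li and Ying [6]. Lemma 13 adapts Sipser's hashing lemma [16], as does [9]. Lemma 15 is the weak pigeonhole argument of Paris, Wilkie and Woods [14]. We prove each in the form needed.

## 3. Logical Preliminaries

### 3.1 Languages and frames

There are infinitely many predicate symbols of each arity $k\ge0$, and there are names $c_1,c_2,\dots$. A sentence is *propositional* if it is built by connectives from $\top$ and symbols of arity 0. We use three languages.

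- **SO** has identity and quantifiers over individuals and relations.
- **FO** has quantifiers over individuals only, with or without identity.
- **Mon** is FO without identity, restricted to symbols of arity 0 and 1.

**Definition 1.** A *frame* consists of an infinite set $D$, distinct members of $D$ denoted by the names, and a collection of *admissible* relations on $D$ over which the relation quantifiers range. Every relation defined by an SO formula, with individuals and admissible relations as parameters, must be admissible.

The last condition is *comprehension*, so frames are Henkin models of second-order logic. We fix one frame. An *interpretation* of a finite set $S$ of predicate symbols assigns to each an admissible relation, or a truth value in arity 0. We write $X\models A$ if every interpretation satisfying $X$ satisfies $A$. This relation has the invariances described in R1–R3.

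The frame is *well-ordered* if some admissible linear order of $D$ gives every nonempty admissible set a first element. It satisfies the *axiom of infinity* if some admissible injection $D\to D$ is not onto. Otherwise it is *Dedekind-finite*. There are two basic examples.

- In a *full* frame all relations are admissible, and the axiom of infinity holds.
- Let $U$ be a nonprincipal ultrafilter on the positive integers. The frame $\mathcal D_U$ is the ultraproduct of the domains $\{1,\dots,N\}$, each with all its relations and with $c_i$ denoting $i$ when $i\le N$. By Łoś's theorem it is well-ordered and Dedekind-finite. It describes a very large finite population.

### 3.2 Sample spaces

**Definition 2.** Let $S$ be a finite set of predicate symbols containing those of $X$. The *space* $(S,X)$ is the set of interpretations of $S$ satisfying $X$. A map $f:(S,X)\to(T,Y)$ is *definable* if for each $t\in T$ one formula over $S$ defines, in every $\rho\in(S,X)$, the value of $t$ in $f(\rho)$. An *isomorphism*, written $\cong$, is a definable bijection with a definable inverse.

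The formulas must belong to the language under consideration. Definable maps compose by substitution.

Let $a=(S,X)$ and $b=(T,Y)$, with symbols renamed so that $S$ and $T$ are disjoint. Let $s$ be a new symbol of arity 0, and let $O_S$ say that all symbols of $S$ are empty or false. Put

$$ab=(S\cup T,\ X\wedge Y),$$

$$a+b=\bigl(S\cup T\cup\{s\},\ (s\wedge X\wedge O_T)\vee(\neg s\wedge Y\wedge O_S)\bigr).$$

These are the Cartesian product and the disjoint union. They respect isomorphism. They satisfy the commutative, associative and distributive laws up to isomorphism, because the usual bijections are definitions by cases.

We write $0$ for an empty space, $1$ for $(\emptyset,\top)$, and $n$ for $1+\dots+1$. A propositional space with $n$ points is isomorphic to $n$. For any $A$ over $S$,

$$(S,X)\cong(S,A\wedge X)+(S,\neg A\wedge X).\tag{3.1}$$

Finally, $\#_N(S,X)$ is the number of interpretations of $S$ satisfying $X$ on the domain $\{1,\dots,N\}$. When it is positive, put

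$$P_N(A\mid X)=\frac{\#_N(S,A\wedge X)}{\#_N(S,X)}.$$

This ratio does not depend on $S$.

## 4. Invariance under Definitions and Irrelevant Information

### 4.1 Reduction to odds

**Lemma 3.** *Assume R1 and R2. Let $f:(S,X)\to(T,Y)$ be an isomorphism of nonempty spaces. If $\rho$ satisfies $A$ exactly when $f(\rho)$ satisfies $B$, then $A\mid X=B\mid Y$.*

*Proof.* By passing through a renamed copy of one space, we may assume that $S$ and $T$ are disjoint. Let $\Delta_T$ be the conjunction of the definitions of the symbols of $T$ given by $f$. Let $\Delta_S$ be the corresponding conjunction for $f^{-1}$.

Both $\Delta_T\wedge X$ and $\Delta_S\wedge Y$ describe the graph of $f$. They are therefore equivalent, and they imply $A\leftrightarrow B$. Adding and removing definitions one at a time gives

$$A\mid X=A\mid\Delta_T\wedge X=B\mid\Delta_S\wedge Y=B\mid Y.\qquad\square$$

For nonempty $a+b$, let $[a:b]$ be the plausibility of the symbol $s$ given the sentence defining $a+b$. By Lemma 3 it depends only on the isomorphism types of $a$ and $b$. By (3.1),

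$$A\mid X=[a:b],\qquad\text{where } a=(S,A\wedge X),\quad b=(S,\neg A\wedge X).\tag{4.1}$$

**Lemma 4.** *Assume R1–R3. If $a+b$ and $y$ are nonempty, then $[ay:by]=[a:b]$.*

*Proof.* Write $[a:b]$ as in (4.1), and let $y=(T,Y)$ with $T$ disjoint from $S$. Then $[ay:by]=A\mid Y\wedge X$, and R3 applies. $\square$

### 4.2 Collapse under the axiom of infinity

An infinite sequence of models can absorb one more model. A single sentence can describe such a sequence.

**Lemma 5.** *Let the language be FO or SO, and let the frame satisfy the axiom of infinity. For every nonempty space $a$ there is a nonempty space $y$ with $ay\cong y$.*

*Proof.* Let $a=(S,X)$. Take new binary symbols $E,G$, a new unary symbol $Z$, and for each $s\in S$ a symbol $s^*$ with one extra argument. For an individual $x$, let $\rho_x$ interpret each $s$ by $s^*(x,\cdot)$. The sentence defining $y$ says:

1. $E$ is an equivalence relation, and $Z$ is one of its classes.
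2. $G$ respects $E$ and induces a bijection from the classes onto the classes other than $Z$.
3. $\rho_x$ depends only on the class of $x$.
4. Every $\rho_x$ satisfies $X$.

This requires no identity beyond any already in $X$.

To see that $y$ is nonempty, take an admissible injection $g$ that misses an individual $o$. By comprehension there is a least admissible set containing $o$ and closed under $g$. Let $G$ agree with $g$ on that set and with the identity elsewhere. It is a bijection $D\to D\setminus\{o\}$. Let $E$ be identity, let $Z=\{o\}$, and let all $\rho_x$ equal one member of $a$.

Map $ay$ to $y$ by keeping $E,G,Z$ and replacing $s^*(x,\bar u)$ with

$$\bigl(Z(x)\wedge s(\bar u)\bigr)\vee\exists x'\bigl(G(x',x)\wedge s^*(x',\bar u)\bigr).$$

This shifts the family along $G$ and puts the member of $a$ at $Z$. The inverse defines $s(\bar u)$ by $\exists x\,(Z(x)\wedge s^*(x,\bar u))$, and replaces $s^*(x,\bar u)$ with $\exists x'\,(G(x,x')\wedge s^*(x',\bar u))$. $\square$

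**Theorem 6.** *Let the language be FO or SO, and let the frame satisfy the axiom of infinity. If R1–R3 hold, then $A\mid X$ depends only on whether $X\models A$, $X\models\neg A$, or neither. Consequently R4 fails.*

*Proof.* Let $a,b$ be nonempty. Choose $y_a,y_b$ by Lemma 5 and put $y=y_ay_b$. Then $ay\cong y\cong by$, so

$$[a:b]=[ay:by]=[y:y]=[1:1].$$

Lemma 4 also gives $[a:0]=[1:0]$ and $[0:b]=[0:1]$. Now apply (4.1). R4 would require $[1:2]<[2:1]$. $\square$

For propositional $a$ and $b$, the proof uses symbols of arity at most two. Binary predicates thus suffice to erase the difference between one chance in three and two chances in three.

## 5. Preservation of the Implication Ordering

### 5.1 Cross-multiplication

Odds under different premises can be compared as fractions are.

**Lemma 7.** *Assume R1–R4. Let $a+b$, $a'+b'$ and $y$ be nonempty, and suppose $a'by\cong ab'y+d$. Then $[a:b]\le[a':b']$. Equality holds if $d$ is empty. Under R4⁺ the inequality is strict if $d$ is nonempty.*

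*Proof.* Put $u=aa'y+ab'y$ and $v=ab'y+bb'y$. Apply Lemma 4 with the multipliers $(a'+b')y$ and $(a+b)y$ respectively. This gives

$$[a:b]=[u:d+v],\qquad[a':b']=[u+d:v].$$

These are the plausibilities of lying in $u$ and of lying in $u+d$, under the single premise defining $u+d+v$. Apply R4 or R4⁺. $\square$

Define the plausibility of a finite lottery by

$$\Upsilon(m/n)=[m:n-m],\qquad 0\le m\le n,\quad n\ge1.$$

This is well defined by Lemma 4. It is strictly increasing by R4, applied with a common denominator. It is Van Horn's scale of rational probabilities.

### 5.2 Uniqueness for monadic logic

In this subsection the language is Mon and the frame is arbitrary.

A *cell* of $S$ is a conjunction that affirms or denies each unary symbol of $S$. For $k\ge1$, a *$k$-description* specifies the truth values of the symbols of arity 0, which cells are inhabited, and which inhabited cell contains each of $c_1,\dots,c_k$.

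Consider formulas whose names are among $c_1,\dots,c_k$. By induction, the truth of such a formula on any domain depends only on the description and on the cells of its free variables. So every sentence is equivalent to a disjunction of descriptions. Every description is realized on $D$, and on $\{1,\dots,N\}$ for all large $N$. A sentence is therefore valid, or satisfiable, on $D$ exactly when it is so for all large $N$. In particular, isomorphic spaces have equal counts $\#_N$ for large $N$.

Suppose a description has $i$ cells containing names and $j$ other inhabited cells. By inclusion and exclusion, its count is

$$\sum_{h=0}^j(-1)^{j-h}\binom jh(i+h)^{N-k}.\tag{5.1}$$

Hence every count is eventually a finite sum $\sum_{q\ge1}\gamma_q q^N$ with rational coefficients. A nonzero sum of this form eventually has the sign of its leading coefficient. Identify functions that agree for large $N$. The quotients of such sums then form an ordered field

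$$\mathbb F=\mathbb Q(2^N,3^N,5^N,\dots).$$

**Lemma 8.** *If $\#_Na\le\#_Nb$ for all large $N$, then $by\cong ay+d$ for some space $d$ and some nonempty space $y$. The space $d$ is empty exactly when the counts eventually agree.*

*Proof.* Write $\#_Nb-\#_Na=\sum_{q\le Q}\gamma_qq^N$, where either all $\gamma_q$ vanish or $\gamma_Q>0$. Choose $k\ge1$ large enough to cover the names in $a$ and $b$. In the second case also require

$$\gamma_QQ^k>\sum_{q<Q}|\gamma_q|\,q^k.\tag{5.2}$$

Consider $k$-descriptions that put the $k$ names in distinct cells and have $j$ further inhabited cells. Any two define isomorphic spaces, even over different vocabularies. Indeed, match their inhabited cells, respecting names, and define each predicate as the corresponding union of cells. Call this space $e_j$.

Take $y=e_0$, so that $\#_Ny=k^{N-k}$. Every description occurring in $ay$ or $by$ separates the names. Thus

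$$ay\cong\sum_j\alpha_je_j,\qquad by\cong\sum_j\beta_je_j$$

with nonnegative integer coefficients.

Distribute $N-k$ individuals among $qk$ cells, of which $k$ already contain names. Classifying distributions by which other cells they use gives

$$q^N\,\#_Ny=q^k(qk)^{N-k}=q^k\sum_j\binom{(q-1)k}{j}\#_Ne_j.$$

By (5.1), $\#_Ne_j$ has leading term $(k+j)^{N-k}$, so these counts are linearly independent. Therefore

$$\beta_j-\alpha_j=\sum_{q\le Q}\gamma_q\,q^k\binom{(q-1)k}{j}.$$

The binomial coefficient is nondecreasing in $q$. Hence this difference is zero in the first case, and nonnegative by (5.2) in the second. Put $d=\sum_j(\beta_j-\alpha_j)e_j$. The last assertion follows by counting. $\square$

**Theorem 9.** *In Mon over any frame, assume R1–R3 and R4⁺. Then*

$$(A\mid X)\longmapsto\bigl(N\mapsto P_N(A\mid X)\bigr)$$

*is a well-defined order isomorphism from $\mathbb P$ onto the unit interval of $\mathbb F$.*

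*Proof.* The ratios belonging to $[a:b]$ and $[a':b']$ compare as $\#_N(ab')$ and $\#_N(a'b)$ do. By Lemmas 7 and 8, equal ratios give equal plausibilities, and a smaller ratio gives a strictly smaller plausibility. Since $\mathbb F$ is totally ordered, the map is well defined and is an order embedding.

Any member of the unit interval is $f/g$, where $f$ and $g$ are sums with integer coefficients and $0\le f\le g$. The function $q^N$ counts the space in which each individual has exactly one of $q$ properties. So $f$ and $g-f$ are differences of counts. Lemma 8 supplies spaces with $\#_Nd=f\cdot\#_Ny$ and $\#_Nd'=(g-f)\cdot\#_Ny'$, where $y,y'$ are nonempty. Then $[dy':d'y]$ maps to $f/g$. $\square$

## 6. Comparison of Spaces in a Dedekind-Finite Frame

Throughout this section the language is SO, and the frame is well-ordered and Dedekind-finite. It need not be an ultraproduct, so we cannot appeal to counting finite models.

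### 6.1 Induction and irrelevant factors

Fix an admissible well-ordering. Every nonempty admissible set also has a last element. Otherwise, moving each of its members to the next one and fixing all other individuals would give an injection that is not onto.

In this section spaces and maps may be defined with parameters. We write $a\hookrightarrow b$ if there is a definable injection from $a$ to $b$. Its image and inverse are then definable too, since we can quantify over interpretations.

An *index set* is an admissible subset of some $D^l$, ordered lexicographically. Finite products and disjoint unions of index sets are treated as index sets, with individuals used as tags. As a factor in a product of spaces, an index set stands for the space of its one-element subsets. All segments of index sets below are admissible.

A *family* $(\rho_i)_{i\in I}$ always means one coded by admissible relations with additional arguments for $i$. The space $a^I$ consists of the families of members of $a$. Thus $2^I$ is the space of admissible subsets of $I$, which we also regard as bit strings. Rearranging arguments gives

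$$(ab)^I\cong a^Ib^I,\qquad a^{I+J}\cong a^Ia^J,\qquad(a^I)^J\cong a^{I\times J}.$$

We use three consequences of comprehension.

- *Induction.* Every nonempty admissible subset of an index set has first and last elements, found one coordinate at a time. So induction along an index set, in either direction, is valid for all formulas with parameters.
- *Iteration.* A definable operation can be iterated along an index set. By induction the family of intermediate results exists and is unique, so the final result is definable. In particular we can add bits modulo 2, and a matrix in $2^{J\times I}$ defines a linear map $2^I\to2^J$.
- *Choice.* Every space embeds in some $2^{D^l}$, by taking a tagged union of its relations. By induction on positions, every nonempty subspace of $2^I$ has a lexicographically first member. Choices can therefore be made definably, and uniformly in other variables.

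**Definition 10.** We write $a\preceq b$ if $ay\hookrightarrow by$ for some nonempty space $y$.

By multiplying witnesses, we see that $\preceq$ is transitive and respects sums and products. Nonempty factors can be cancelled. Also $a\preceq b$ implies $a^I\preceq b^I$: apply the injection in each coordinate, and note that $y^I$ contains the constant families.

Parameters can be absorbed into the irrelevant factor.

**Lemma 11.** *If $a$ and $b$ have no parameters and $a\preceq b$, then $by\cong ay+d$ with $y$ nonempty, where $y$, $d$ and the isomorphism have no parameters.*

*Proof.* Take formulas, with parameters $p$, defining a nonempty space $y_p$ and an injection $ay_p\to by_p$. Individual parameters may be coded as singletons. A formula without parameters expresses that a tuple $p$ has these properties. Let $y$ consist of all pairs of such a tuple $p$ and a member of $y_p$. Applying the injection belonging to $p$, while keeping $p$, embeds $ay$ in $by$. Let $d$ be the complement of the image. $\square$

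**Lemma 12.** *If $I$ is nonempty and $a^I\preceq b^I$, then $a\preceq b$.*

*Proof.* We may assume $a$ is nonempty, and then so is $b$. Let $z$ consist of the pairs of an index $i\in I$ and a family on $I\setminus\{i\}$ with entries in $a$ before $i$ and in $b$ after $i$. This space is nonempty. Filling the gap at $i$ gives

$$az\cong a^I+w,\qquad bz\cong b^I+w.$$

Here $w$ consists of the pairs of a nonempty proper initial segment of $I$ and a family with entries in $a$ on the segment and in $b$ off it. Hence $az\preceq bz$, and we cancel $z$. $\square$

### 6.2 Any two spaces are almost comparable

We first compare an arbitrary space with a space of strings.

**Lemma 13.** *Let $a\hookrightarrow2^I$, with $a$ and $I$ nonempty. There is an initial segment $J$ of $I$ such that*

$$a\hookrightarrow I\cdot2^J\qquad\text{and}\qquad2^J\preceq4a.$$

*Proof.* Regard $a$ as a subspace of $2^I$. For an initial segment $J$, let $H_J$ be the space of families $h=(h_t)_{t\in I}$ of matrices in $2^{J\times I}$. Say that $h$ *isolates* $a$ if, for each $x\in a$, there is $t$ such that $h_tx\ne h_tx'$ for every other $x'\in a$.

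For $J=I$, identity matrices isolate $a$. Let $J$ be the shortest segment admitting an isolating family $h$. Send $x$ to $(t,h_tx)$, where $t$ is the first index that works for $x$. This is an injection $a\to I\cdot2^J$.

If $J$ is empty, then $2^J\cong1\hookrightarrow4a$. Otherwise let $K$ be $J$ without its last element. No $h\in H_K$ isolates $a$. So from $h$ we can definably choose $x\in a$ and a family $(x_t)\in a^I$ such that

$$x_t\ne x\quad\text{and}\quad h_t(x+x_t)=0\qquad\text{for all }t\in I.\tag{6.1}$$

Let $i_t$ be the first position at which $x$ and $x_t$ differ. By (6.1), column $i_t$ of $h_t$ is the sum of the columns at the other positions where they differ. That column is redundant, and we can use it to store other data.

Given $h\in H_K$ and $(v_t)\in(2^K)^I$, overwrite column $i_t$ of $h_t$ with $v_t$ for every $t$. Call the result $h'$, and output $(x,(x_t),h')$. From the output we recover first the positions $i_t$, then the vectors $v_t$, and then the overwritten columns. Thus

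$$(2^K)^I\,H_K\hookrightarrow a\,a^I\,H_K.$$

Since $a\hookrightarrow2^I$, it follows that $(2^K)^I\preceq(2a)^I$. Lemma 12 gives $2^K\preceq2a$, and hence $2^J\preceq4a$. $\square$

Taking powers reduces the loss in this lemma to any fixed factor greater than one.

**Lemma 14.** *For all spaces $a,b$ and every integer $k\ge1$, either $ka\preceq(k+1)b$ or $kb\preceq(k+1)a$.*

*Proof.* We may assume that $a,b$ are nonempty subspaces of $2^{D^l}$. Choose an integer $j$ with $2k^j\le(k+1)^j$. Let $L$ be the disjoint union of $l+2$ copies of $D$, let $C$ be the disjoint union of $j$ copies of $L$, and put $I=C\times D^l$.

Apply Lemma 13 to $a^C$ and $b^C$, which both embed in $2^I$. The resulting segments $J_a,J_b$ are nested. By symmetry suppose $J_a\subseteq J_b$. Then

$$a^C\hookrightarrow I\cdot2^{J_a}\hookrightarrow I\cdot2^{J_b}\preceq4I\cdot b^C.$$

The space $4I$ consists of finitely many copies of $D^{l+1}$. As $D$ is infinite, it embeds in $D^{l+2}$. That space embeds in $2^L$, by marking one individual in each copy of $D$. Therefore

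$$(ka)^C\preceq k^C\,2^L\,b^C\cong(2k^j)^L\,b^C\hookrightarrow\bigl((k+1)^j\bigr)^L\,b^C\cong\bigl((k+1)b\bigr)^C.$$

Lemma 12 finishes the proof. $\square$

### 6.3 The comparisons do not collapse

**Lemma 15.** *If $a$ is nonempty and $ma\preceq na$ for integers $m,n\ge0$, then $m\le n$.*

*Proof.* Suppose $m>n$. Then $n\ge1$, and $(n+1)ay\hookrightarrow nay$ for some nonempty $y$. Put $z=nay$. We have $z+ay\hookrightarrow z$, and $n$ applications give $2z\hookrightarrow z$.

*Step 1: a pairing function.* There are definable injections $g_0,g_1:z\to z$ with disjoint ranges. Let $K$ be any index set. Given $w\in2^K$, start from a fixed member of $z$ and apply $g_{w_i}$ for successive $i\in K$.

The runs for two distinct strings separate at the first position where the strings differ. They never meet again, because $g_0,g_1$ are injective and have disjoint ranges. Hence $2^K\hookrightarrow z$.

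Choose a nonempty $I$ with $z\hookrightarrow2^I$, and take $K=I+I$. We obtain a definable injection $\langle\cdot,\cdot\rangle:2^I\times2^I\to2^I$. Choose definable maps $\pi_0,\pi_1:2^I\to2^I$ with $\pi_e\langle x_0,x_1\rangle=x_e$.

*Step 2: diagonalization.* For a final segment $F$ of $I$ and $w\in2^I$, let $\pi_{F,w}$ apply the maps $\pi_{w_i}$, for $i\in F$, in increasing order of $i$. Let $f(w)$ be the complement of $\pi_{I,w}(w)$. We prove the following by induction on $F$:

> For every $w$ there is $x$ such that $\pi_{F,w'}(x)=f(w')$ whenever $w'$ agrees with $w$ outside $F$.

For empty $F$ take $x=f(w)$. Now assume the statement for $F$, and let $i$ be the last index outside $F$. For $e=0,1$, let $x_e$ be a witness for the string obtained from $w$ by setting bit $i$ to $e$. Then $\langle x_0,x_1\rangle$ is a witness for $w$ and $F\cup\{i\}$.

For $F=I$ we get $x$ with $\pi_{I,w'}(x)=f(w')$ for all $w'$. Taking $w'=x$ makes a string equal to its complement, a contradiction. $\square$

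### 6.4 From comparisons to probability

For nonempty $b$, define

$$\mu(a,b)=\inf\{m/n:\ na\preceq mb\}\in[0,\infty].$$

Here and below $m\ge0$ and $n\ge1$ are ordinary integers.

**Lemma 16.** *For nonempty $b$:*

1. *$\mu(a,b)<m/n$ implies $na\preceq mb$, which implies $\mu(a,b)\le m/n$.*
2. *$m/n<\mu(a,b)$ implies $mb\preceq na$, which implies $m/n\le\mu(a,b)$.*
3. *$\mu(mb,nb)=m/n$, and $\mu(ay,by)=\mu(a,b)$ for nonempty $y$.*
4. *$\mu(a+a',b)=\mu(a,b)+\mu(a',b)$.*
5. *$\mu(a,z)=\mu(a,b)\,\mu(b,z)$ if $z$ is nonempty and both factors are finite.*

*Proof.* (1) Choose $m'/n'<m/n$ with $n'a\preceq m'b$. Then $n'na\preceq nm'b\preceq n'mb$, and we cancel $n'$. The second implication is the definition.

(2) Choose $k$ with $(m/n)(1+1/k)^2<\mu(a,b)$. Apply Lemma 14 to $kna$ and $(k+1)mb$. The choice of $k$ excludes the alternative $k^2na\preceq(k+1)^2mb$. The other alternative cancels to $mb\preceq na$.

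For the second implication, suppose $mb\preceq na$ and $n'a\preceq m'b$. Then $n'mb\preceq nm'b$. Lemma 15 gives $m/n\le m'/n'$, and we take the infimum over $m'/n'$.

(3) The first equation follows from (1) and (2). The second follows by cancelling $y$.

(4) and (5). By (2), $\mu(a,b)$ is also the supremum of the fractions $m/n$ with $mb\preceq na$. Comparisons can be added after passing to a common denominator. They can also be composed: $na\preceq mb$ and $n'b\preceq m'z$ give $nn'a\preceq mm'z$. Applying these operations to upper bounds gives one inequality in each equation. Applying them to lower bounds gives the other. $\square$

For satisfiable $X$, put

$$P(A\mid X)=\mu\bigl((S,A\wedge X),\,(S,X)\bigr).$$

Enlarging $S$ multiplies both spaces by the same nonempty space, so the value does not depend on $S$. By Lemma 11 it is determined by the consequence relation alone. No plausibility function enters its definition.

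**Theorem 17.** *Let the language be SO, and let the frame be well-ordered and Dedekind-finite.*

1. *For each satisfiable $X$, the function $P(\cdot\mid X)$ is a finitely additive probability, equal to 1 on the consequences of $X$. If $B\wedge X$ is satisfiable, then*
$$P(A\wedge B\mid X)=P(B\mid X)\,P(A\mid B\wedge X).$$
2. *For every plausibility function satisfying R1–R4 and every rational $r\in[0,1]$,*
$$r<P(A\mid X)\ \Rightarrow\ \Upsilon(r)<A\mid X,$$
$$P(A\mid X)<r\ \Rightarrow\ A\mid X<\Upsilon(r).$$
3. *For every such function, $P(A\mid X)<P(B\mid Y)$ implies $A\mid X<B\mid Y$. Thus $P$ induces an order-preserving map $\mathbb P\to[0,1]$.*

*Proof.* Part 1 follows from parts 3–5 of Lemma 16.

For part 2, take $a,b$ as in (4.1) and put $x=a+b$. Suppose $m/n<\mu(a,x)$. Then $\mu(b,x)<(n-m)/n$, so

$$mx\preceq na,\qquad nb\preceq(n-m)x.$$

Hence $nmb\preceq(n-m)mx\preceq n(n-m)a$. Cancelling $n$ gives $mb\preceq(n-m)a$. Lemmas 11 and 7 now give

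$$\Upsilon(m/n)=[m:n-m]\le[a:b].$$

If instead $\mu(a,x)<m/n\le1$, all the comparisons reverse, and $[a:b]\le\Upsilon(m/n)$. To obtain strict inequalities, choose $m/n$ strictly between $r$ and $P(A\mid X)$.

For part 3, apply part 2 to a rational between the two probabilities. $\square$

Part 2 is what we mean by agreement up to infinitesimals. It fixes the position of $A\mid X$ relative to every finite lottery whose probability differs from $P(A\mid X)$.

**Corollary 18.** *Under the hypotheses of Theorem 17, let $Q$ be a real-valued plausibility function satisfying R1–R3. If each $Q(\cdot\mid X)$ is a finitely additive probability, then $Q=P$.*

*Proof.* By Lemma 3 the outcomes of a finite lottery have equal probability, so $\Upsilon(r)=r$. It follows that $Q$ satisfies R4 with the usual order. Apply part 2 of Theorem 17. $\square$

## 7. Consistency of Requirements

Theorem 6 shows that existence cannot be taken for granted. We now supply solutions in the cases covered by the uniqueness theorems.

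**Theorem 19.**

1. *In SO over a well-ordered Dedekind-finite frame, $P$ satisfies R1–R4.*
2. *In Mon over any frame, the sequence $P_N$, viewed in $\mathbb F$, satisfies R1–R3 and R4⁺.*
3. *In SO over $\mathcal D_U$, the sequence $P_N$, viewed in the ultrapower of $\mathbb Q$, satisfies R1–R3 and R4⁺.*

*Proof.* (1) The changes allowed by R1 and R2 replace the two spaces defining $P$ by isomorphic spaces. The change allowed by R3 multiplies both by one nonempty space. None of these alters $\mu$. Monotonicity follows from additivity. On propositional sentences $P$ is the classical ratio, by part 3 of Lemma 16, and this gives strictness.

(2) and (3). On a fixed finite domain, a definition extends each case in exactly one way. An irrelevant satisfiable sentence multiplies both counts by the same positive number. A proper inclusion increases the count. So $P_N$ satisfies R1–R3 and R4⁺ for consequence on that domain.

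Each instance of a Requirement has finitely many hypotheses about validity and satisfiability. In (2) these transfer to all large $N$, by Section 5.2. In (3) they transfer to $U$-almost all $N$, by Łoś's theorem. $\square$

Theorems 6 and 19 give the dichotomy.

**Corollary 20.** *In SO over a well-ordered frame, R1–R4 can be satisfied if and only if the axiom of infinity fails.*

## 8. Discussion

### 8.1 The finite sets policy

In an ultraproduct, the limit that Jaynes prescribes follows from the Requirements.

**Corollary 21.** *In SO over $\mathcal D_U$, we have $P(A\mid X)=\lim_U P_N(A\mid X)$. In particular, $P(A\mid X)$ equals the ordinary limit whenever that limit exists.*

*Proof.* The limit along $U$ is finitely additive. It satisfies R1–R3 by part 3 of Theorem 19. Apply Corollary 18. $\square$

For example, if the premise says that a relation is a permutation, the probability that it has no fixed point is $1/e$ in every $\mathcal D_U$.

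Statistical premises are covered too, since SO can compare proportions by means of injections. Let $X$ say that each individual shows one face of a die and that the average is at least $4.5$. The conditional limit theorem [4, Theorem 11.6.2] says that the limiting distribution of the face of $c_1$ is the distribution of maximum entropy with mean at least $4.5$. By Corollary 21, R1–R4 force that distribution in every $\mathcal D_U$.

Theorem 17 also applies where limits give no answer. Consider the FO sentences, without names, that are unsatisfiable in every well-ordered Dedekind-finite Henkin model, finite or infinite. By Henkin's completeness theorem they form a recursively enumerable set. They have no finite models, and by Trakhtenbrot's theorem the set of all sentences without finite models is not recursively enumerable. So some $X$ without a finite model is satisfiable in a well-ordered Dedekind-finite frame. Every $P_N(A\mid X)$ is undefined, yet $P(A\mid X)$ exists in that frame and is forced.

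### 8.2 Induction on an infinite population

Theorem 9 handles the infinite-population version of Van Horn's discrete model of induction. Let $X$ say that exactly one of the hypotheses $h_0,\dots,h_K$ holds, that each individual has exactly one of the states $s_1,\dots,s_K$, and that

$$\forall x\Bigl(B(x)\leftrightarrow\bigvee_{1\le j\le k\le K}\bigl(h_k\wedge s_j(x)\bigr)\Bigr).$$

This is one monadic sentence. Each hypothesis has $K^N$ cases, and under $h_k$ the named individuals independently have chance $k/K$ of being $B$. After observing $B(c_1),\dots,B(c_n)$, with $n\ge1$, the plausibility of the law $\forall x\,B(x)$ is

$$\frac{\sum_k k^N}{\sum_k k^nK^{N-n}}\in\mathbb F.$$

This is infinitely close to $1/\sum_k(k/K)^n$, which tends to 1 as $n$ grows. A universal law on an ordinary infinite domain can therefore be confirmed, to a degree fixed by the premise.

### 8.3 Scope of the results

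The probability $P$ depends on the frame, as logical consequence does. For instance, "the domain can be divided into pairs" is valid in some ultraproducts and refutable in others. Theorem 17 says that no further choice of real probabilities remains once consequence is fixed.

Three questions are left open. The proof uses second-order definitions, and we do not know whether the first-order instances of R1–R4 alone determine $P$ on first-order sentences. In SO we have not proved uniqueness of the infinitesimal distinctions that R4⁺ demands, and we have proved R4⁺ consistent only for the frames $\mathcal D_U$. We have also not treated Dedekind-finite frames without a well-ordering, except in monadic logic.

## 9. Conclusion

In predicate logic, invariance under irrelevant information governs both the failure and the success of Van Horn's Requirements. Under the axiom of infinity, an irrelevant premise with relations can absorb any space of cases, and degrees of plausibility disappear. In second-order logic over a well-ordered Dedekind-finite frame, irrelevant premises make any two spaces comparable to arbitrary accuracy, while the pigeonhole principle keeps the comparisons consistent. The laws of probability and all the real probability values then follow from the consequence relation. In monadic logic without identity, strict monotonicity determines the plausibility function exactly, on every infinite domain.
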